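\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\zeta^{\mathrm{lo}}}
\newcommand{\hi}{\zeta^{\mathrm{hi}}}
\DeclareMathOperator{\Cum}{Cum}
\DeclareMathOperator{\dv}{div}

\title{Sharp Learning Exponents for Finite-Width Corrections of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

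\begin{document}
\maketitle

\begin{abstract}
Finite-width corrections to the Gaussian limit of a neural network are expected to describe feature learning. We determine how much they learn, order by order. For a ReLU network with one hidden layer and inputs on the sphere $\Sp^k$, we keep the cumulants of order at most $2m$ and solve the corresponding saddlepoint, or tilted Edgeworth, equation. We obtain matching upper and lower bounds on the worst-case test error of this predictor over the convex hull of the signed neurons, as a function of the width, the prior variance and the sample size $d$. For the best hyperparameters and fixed $m\ge2$, the squared error is of order $d^{-r_m}$, where
\[
r_m=\frac{3(k+3)}{6k+9+k^2/m}.
\]
Here $r_1$ is the optimal exponent of kernel methods and $r_\infty$ is the minimax exponent. Thus every further correction strictly improves the exponent, the first one nearly doubles it in high dimension, and order $\log d$ is minimax up to a logarithm. In contrast, the posterior mean under an Edgeworth prior, which contains the same cumulants, cannot improve on $r_1$ at any fixed order, whatever the depth, width and activation function.

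\medskip
\noindent{\bf Keywords:} Edgeworth expansion; Saddlepoint approximation; Neural networks; Finite-width corrections; Feature learning; Minimax rates.

\noindent{\bf AMS classification:} 60E10, 62C20, 62E17, 62G08, 68T07.
\end{abstract}

\section{Introduction}

A fully connected neural network with Gaussian weights becomes a Gaussian process when its width $n$ diverges \cite{Neal}, and on a fixed set of inputs the distance to the limit is of order $1/n$ \cite{FHMNP,CP}. Bayesian regression with the limiting prior is a kernel method, and kernel methods are known to lose one of the main statistical advantages of networks. Suppose that the target is a convex combination of signed ReLU neurons in $k$ variables, observed with noise at $d$ points. The best squared error of a method that is linear in the labels then decays like $d^{-3/(k+3)}$, whereas networks with trained neurons reach the minimax rate $d^{-(k+3)/(2k+3)}$, up to logarithms \cite{PN}. The first exponent vanishes as $k$ grows, while the second stays above $1/2$.

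What separates a finite network from its limit is recorded in its higher cumulants, the one of order $2j$ being of size $n^{1-j}$ \cite{Yaida,Hanin}. Classical statistics offers two ways of using finitely many cumulants. The \emph{Edgeworth expansion} multiplies the Gaussian density by a polynomial. The \emph{saddlepoint method}, or tilted Edgeworth expansion, first recentres the law at the observation by an exponential change of measure \cite{Daniels}, which may be computed from a truncated cumulant generating function \cite{ER}.

Both have been proposed for neural networks. Edgeworth priors were introduced in \cite{Antognini,NBSR,Lu,NO}. Celli \cite{Celli} constructed them at every order, proved that the $m$-th one is within $O(n^{-m})$ of the law of the network in total variation, and deduced the same bound for the posterior, the data set being fixed. The saddlepoint equation was derived, with the methods of statistical physics, by Naveh and Ringel \cite{NR}. A common motivation, developed at length in \cite{RYH}, is that finite-width corrections should restore the feature learning that the Gaussian limit has lost.

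Approximation bounds on a fixed data set do not decide whether this happens, because the advantage of networks concerns the dependence of the error on $d$. One would like to know whether finitely many corrections change the learning exponent, and by how much. We answer this question for both constructions.
\begin{itemize}
\item For the tilted expansion of a shallow ReLU network we find the learning curve at every order $m$, with matching bounds (Theorem \ref{th:curve}). Its best exponent is given by
\begin{equation}\label{rm}
\frac1{r_m}=\frac1m\cdot\frac{k+3}{3}+\Big(1-\frac1m\Big)\frac{2k+3}{k+3}
\end{equation}
(Theorem \ref{th:exp}). The fourth cumulant alone beats every kernel method by a power of $d$. Order $k$ removes the curse of dimensionality from the exponent, and order $\log d$ gives the minimax exponent. For $k\ge4$ a polynomial gain persists at widths much larger than $d$.
\item The posterior mean under an Edgeworth prior cannot exceed the kernel exponent, for any architecture, unless its order grows like a power of $d$ (Theorem \ref{th:edg}).
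\end{itemize}
To our knowledge, this is the first determination of the learning exponent attached to a given order of the $1/n$ expansion of the cumulants.

\subsection{Structure of the paper}
Section \ref{sec:setup} describes the regression problem and the two predictors. Section \ref{sec:main} states the two main theorems and compares them with earlier work. In Section \ref{sec:exp} we optimize the hyperparameters and obtain \eqref{rm}. Theorems \ref{th:curve} and \ref{th:edg} are proved in Appendices \ref{app:curve} and \ref{app:edg}, and the technical lemmas in Appendix \ref{app:lemmas}.

\section{Technical setup}\label{sec:setup}

\subsection{Notations}
Fix $k\ge1$ and put $n_0=k+1$. Let $\Sp=\Sp^k\subseteq\R^{n_0}$ be the unit sphere and $\rho$ its uniform probability measure. Integrals with no measure indicated are taken against $\rho$. We write $\|\cdot\|_p$ for the norm of $L^p(\rho)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho)$. The Euclidean norm is $|\cdot|$. On $\R^d$ we also use $\langle u,v\rangle_d=d^{-1}\sum_l u_lv_l$ and its norm $\|\cdot\|_d$; in these expressions a function stands for its values at the $d$ inputs. The centred Gaussian density with covariance $\Sigma$ is $\phi_\Sigma$. Finally,
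\[
\sigma_w(x):=\max(w\cdot x,0),\qquad Sa(x):=\int a(w)\sigma_w(x)\,\rho(dw).
\]
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $k$ and on the probability level $\eta$ below, unless stated otherwise.

\subsection{The regression problem and the neural network}
The class of targets is the unit variation ball of \cite{Bach},
\[
\F:=\Big\{\int\sigma_w\,\nu(dw):\ \nu\text{ a signed measure on }\Sp,\ |\nu|(\Sp)\le1\Big\}.
\]

\begin{ass}\label{ass:data}
The inputs $\X=(x^{(1)},\dots,x^{(d)})$ are independent with law $\rho$. The labels are $Y=f(\X)+\xi$, where $f\in\F$ and $\xi\sim\mathcal N_d(0,I)$ is independent of $\X$.
\end{ass}

The test error of a predictor $\hat f$ is $\|\hat f-f\|^2$. As in \cite[Section 4.1]{Celli}, the likelihood of an output vector $Z\in\R^d$ is $\exp(-|Y-Z|^2/2)$. Our positive results concern the prior given by
\begin{equation}\label{net}
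z(x)=\sqrt{\frac\kappa n}\,\sum_{i=1}^n W_i^{(2)}\sigma_{W_i^{(1)}}(x),
\end{equation}
where $W_i^{(1)}\in\R^{n_0}$ and $W^{(2)}_i\in\R$ are independent standard Gaussians. This is the network of \cite{Celli} with one hidden layer, $C_b=0$ and $\kappa=C_W^2/n_0$. The prior variance $\kappa$ is a regularization parameter, which we take in the following range (see Remark \ref{rem:kappa}).

\begin{ass}\label{ass:kappa}
$d^{-1}\le\kappa\le(\log d)^{-4}$.
\end{ass}

\subsection{The Edgeworth predictor}
In this subsection the network is any fully connected network with Gaussian weights and biases, scalar output and polynomially bounded activation. Given its hidden layers, the output is Gaussian with a random covariance kernel $A$. Let $K$ be the infinite-width kernel and $\Gamma_t=K+t(A-K)$. By \cite[Lemma 3]{Celli}, the Edgeworth expansion of accuracy $n^{-m}$ on a finite set of inputs is the signed density
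\[
\gamma_m=\mathcal T_m[\phi_{\Gamma_t}],\qquad
\mathcal T_m[F_t]:=\sum_{j=0}^{2m-1}\frac1{j!}\,\E\big[\partial_t^jF_t|_{t=0}\big].
\]
Take the inputs $\X\cup\{x\}$, multiply by the likelihood, and compute the mean of the output at $x$. Writing $\Sigma_t=\Gamma_t(\X,\X)+I$, one obtains the following formula, which also makes sense when $K$ is singular.

\begin{defin}[Edgeworth predictor]\label{def:edg}
\[
\hat f^{\,\mathrm E}_m(x):=\frac{\mathcal T_m\big[\Gamma_t(x,\X)\Sigma_t^{-1}Y\,\phi_{\Sigma_t}(Y)\big]}{\mathcal T_m\big[\phi_{\Sigma_t}(Y)\big]}.
\]
\end{defin}

\subsection{The tilted predictor}
We return to \eqref{net} and put $Z=z(\X)$. All cumulants are taken over the weights, with $\X$ fixed. For $\alpha\in\R^d$ let
\[
\Lambda_m(\alpha):=\sum_{j=1}^m\frac{\Cum_{2j}(\alpha\cdot Z)}{(2j)!}.
\]
To compute this function, set
\begin{equation}\label{par}
\lambda:=d\kappa,\qquad \mu:=\frac nd,\qquad g_\alpha(w):=\frac1d\sum_{l=1}^d\alpha_l\sigma_w(x^{(l)}).
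\end{equation}
Integrating over $W^{(2)}$ and using the homogeneity of the ReLU gives, for small $t$,
\[
\E e^{t\alpha\cdot Z}=\Big(1+\sum_{j\ge1}u_j(\alpha)t^{2j}\Big)^n,\qquad
u_j(\alpha):=c_j\Big(\frac\lambda\mu\Big)^j\int g_\alpha^{2j}.
\]
Here $c_j=\E|W_1^{(1)}|^{2j}/(2^jj!)=\binom{j+n_0/2-1}{j}$, so that $1\le c_j\le Cj^{n_0/2}$. Let $[\,\cdot\,]_{m}$ denote the sum of the coefficients of $s^0,\dots,s^m$ in a power series. Then
\begin{equation}\label{Pm}
\Lambda_m=nP(u_1,\dots,u_m),\qquad P(u):=\Big[\log\Big(1+\sum_{j=1}^m u_js^j\Big)\Big]_{m}.
\end{equation}
The $j$-th term of $\Lambda_m$ is proportional to $n^{1-j}$. Hence $\Lambda_m$ is the cumulant generating function up to $O(n^{-m})$, which is the accuracy of $\gamma_m$. It is determined by $\gamma_m$, because $\gamma_m$ reproduces the moments of $Z$ up to order $4m-1$.

A truncated cumulant generating function need not be convex. We use it on the convex set
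\[
\mathcal C:=\{\alpha\in\R^d:U(\alpha)\le1/5\},\qquad U:=u_1+\dots+u_m,
\]
on which the logarithmic series in \eqref{Pm} converges absolutely at $s=1$.

\begin{lemma}\label{lem:convex}
On $\mathcal C$ the function $\Lambda_m$ is convex, and $\partial_jP(u(\alpha))\in[3/4,5/4]$ for $j=1,\dots,m$.
\end{lemma}

\begin{defin}[Tilted predictor]\label{def:tilt}
By Lemma \ref{lem:convex}, the saddlepoint equation
\begin{equation}\label{saddle}
\alpha+\nabla\Lambda_m(\alpha)=Y
\end{equation}
has at most one solution in $\mathcal C$. When it has one, we say that the tilted predictor exists, and we set
\[
\hat f_m(x):=\sum_{j=1}^m\frac1{(2j-1)!}\Cum\big(z(x),\underbrace{\alpha\cdot Z,\dots,\alpha\cdot Z}_{2j-1}\big).
\]
\end{defin}

Without truncation, \eqref{saddle} selects the exponential tilt of the prior model under which the labels have mean $Y$, and the predictor is the tilted mean of $z(x)$.

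\begin{example}
For the network \eqref{net} and $m=1$, both definitions give the Gaussian posterior mean $K(x,\X)(K(\X,\X)+I)^{-1}Y$. For $m=2$,
\[
\hat f_2(x)=\sum_iK(x,x^{(i)})\alpha_i+\frac16\sum_{i,j,l}\Cum\big(z(x),Z_i,Z_j,Z_l\big)\alpha_i\alpha_j\alpha_l,\qquad \alpha=Y-\hat f_2(\X).
\]
The only ingredient besides the kernel is the four-point cumulant, which is of size $1/n$.
\end{example}

\section{Our contribution}\label{sec:main}

With $\lambda,\mu$ as in \eqref{par}, define
\begin{equation}\label{VB}
V:=\frac{\lambda^{k/(k+3)}}{d},\qquad
B:=\min\Big\{\lambda^{-\frac3{k+3}},\ \big(\lambda^{m}\mu^{1-m}\big)^{-\frac{3}{k+6m-3}}\Big\},\qquad
B_*:=\lambda^{-\frac{3m}{k+3m}}.
\end{equation}
The first theorem shows that $V+B$ is the learning curve of the tilted predictor. It is proved in Appendix \ref{app:curve}.

\begin{theorem}\label{th:curve}
Let Assumptions \ref{ass:data} and \ref{ass:kappa} hold, and fix $\eta\in(0,1)$.
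\begin{enumerate}
\item[(i)] There are $C_0,C,d_0$, depending only on $k$ and $\eta$, with the following property. Suppose that $d\ge d_0$, $1\le m\le\log d$ and
\begin{equation}\label{wide}
n\ge C_0\,m\,d\,(V+B).
\end{equation}
Then for every $f\in\F$, with probability at least $1-\eta$, the tilted predictor exists and
\begin{equation}\label{upper}
\|\hat f_m-f\|^2\le C\,(V+B).
\end{equation}
\item[(ii)] For every $m\ge1$ there are $c,d_1$, depending only on $k,\eta,m$, with the following property. For $d\ge d_1$ and every $n\ge1$ there is $f\in\F$ such that, with probability at least $1-\eta$, either the tilted predictor does not exist or
\begin{equation}\label{lower}
\|\hat f_m-f\|^2\ge c\,(V+B+B_*).
\end{equation}
The function $f$ is either zero or a single neuron.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:B}
The second entry of the minimum in \eqref{VB} can be written as
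\begin{equation}\label{Bstar}
B_*\,(\mu/B_*)^{\vartheta},\qquad \vartheta:=\frac{3(m-1)}{k+6m-3}\in[0,1/2),
\end{equation}
and the first entry is at least $B_*$. Hence $B\ge B_*$ if $\mu\ge B_*$, while $B>\mu$ if $\mu<B_*$. We take $C_0\ge1$, so \eqref{wide} forces $B\ge B_*$ and the two bounds match. Since $V+B\le2$, condition \eqref{wide} holds whenever $n\ge2C_0md$.
\end{remark}

\begin{remark}\label{rem:kappa}
The variance term $V$ is the same as for the Gaussian limit. The corrections reduce the bias, and this allows a smaller prior variance to be used. Our proof of the lower bound $cV$ needs only $d^{-1}\le\kappa\le1$. Thus values of $\kappa$ between $(\log d)^{-4}$ and $1$ cannot improve on the kernel exponent.
\end{remark}

\begin{remark}\label{rem:lit}
The proof identifies $\hat f_m$ with a penalized least squares fit $Sa$. The penalty is quadratic for small values of $a$ and grows like $|a|^{2m/(2m-1)}$ for large ones. The duality between such penalties and $2m$-point ``tensor kernels'' is due to Salzo and Suykens \cite{SS}. Learning with $L^p$ penalties on the density of neurons was studied by Celentano, Misiakiewicz and Montanari \cite{CMM} and by Chen, Long and Wu \cite{CLW}. Our upper bound follows the usual scheme for penalized least squares. The new points are the treatment of the actual truncated cumulants of the network, the learning curve \eqref{VB} for targets that need not have an $L^p$ density, and its sharpness. The mechanism is the amplification of neurons aligned with the residual. It resembles the condensation of hidden units that Baglioni et al.\ \cite{Bag} found in the exact posterior, by sampling and by replica computations.
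\end{remark}

The second theorem shows that the same cumulants, placed in an Edgeworth prior, give no such gain. It is proved in Appendix \ref{app:edg}.

\begin{theorem}\label{th:edg}
Let Assumption \ref{ass:data} hold, with $d\ge3$ and $1\le m\le d/\log^2d$. Consider any network as in Definition \ref{def:edg}; its depth, widths, activation and variances may depend on $d$ and $m$. There is $f\in\F$ such that, with probability at least $1/2$,
\[
\|\hat f^{\,\mathrm E}_m-f\|^2\ge c\,d^{-\frac3{k+3}}\,\big(m\log^2d\big)^{-\frac k{k+3}},
\]
where $c>0$ depends only on $k$.
\end{theorem}

\begin{remark}
Theorem \ref{th:edg} is consistent with \cite[Theorem 4]{Celli}, in which $n\to\infty$ with the data fixed. It extends to Edgeworth posteriors the lower bounds known for linear methods \cite{DJ,PN}. The normalizing constant in Definition \ref{def:edg} depends on the labels and may be close to zero, so a lower bound in mean square could hold for a trivial reason. We therefore work in probability. The proof uses only that the predictor is a quotient of polynomials of degree less than $4m$ in $Y$, with a denominator that does not depend on $x$. In particular it covers all kernel methods. The tilted predictor escapes it because it is defined by \emph{inverting} a polynomial map.
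\end{remark}

\section{Learning exponents in supervised learning}\label{sec:exp}

We now choose the hyperparameters. Let $r_m$ be given by \eqref{rm}, so that
\[
r_1=\frac3{k+3}<r_2<r_3<\cdots,\qquad r_\infty:=\lim_m r_m=\frac{k+3}{2k+3}.
\]
For $r\in(r_1,1)$ put $\kappa(r):=d^{(3-(k+3)r)/k}$. This value satisfies Assumption \ref{ass:kappa} for large $d$, and it gives $V=d^{-r}$.

\begin{theorem}\label{th:exp}
The following bounds hold for large $d$. Upper bounds are meant in the sense of Theorem \ref{th:curve}(i), and lower bounds in the sense of Theorem \ref{th:curve}(ii).
\begin{enumerate}
\item[(i)] Let $2\le m\le\log d$, $\kappa=\kappa(r_m)$ and $n=\lceil C_1m^2d^{1-r_m}\rceil$, where $C_1=C_1(k,\eta)$ is large enough. Then
\[
\|\hat f_m-f\|^2\le C\,m\,d^{-r_m}.
\]
For $m=\lfloor\log d\rfloor$ the right-hand side is at most $Cd^{-r_\infty}\log d$.
\item[(ii)] For fixed $m$, every $n$ and every $\kappa$ in Assumption \ref{ass:kappa} give $\|\hat f_m-f\|^2\ge c\,d^{-r_m}$.
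\item[(iii)] Fix $m\ge2$ and $1-r_m<\beta<2k/(k+3)$, and let $n=\lceil d^\beta\rceil$. For the best $\kappa$ in Assumption \ref{ass:kappa}, the test error is of exact order $d^{-r_{m,\beta}}$, where
\[
r_{m,\beta}:=\frac{3m(k+3)-3k(m-1)(\beta-1)}{k(k-3)+9m(k+1)}>r_1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
As functions of $\lambda$, the term $V$ increases and $B_*$ decreases. They both equal $d^{-r_m}$ at $\kappa=\kappa(r_m)$. Thus $V+B_*\ge d^{-r_m}$ for every $\kappa$, and (ii) follows from \eqref{lower}.

In (i) we have $C_1m^2\le\mu/B_*\le2C_1m^2$. By \eqref{Bstar}, $V+B\le(1+m\sqrt{2C_1})B_*$. Hence \eqref{wide} holds for $C_1$ large, and \eqref{upper} applies. The last claim of (i) follows from $r_\infty-r_m\le C/m$.

For (iii), we may take $\mu=d^{\beta-1}$, since rounding affects only constants. The term $V$ meets the first entry of $B$ at the value $d^{-r_1}$, and the second at the value $d^{-r_{m,\beta}}$. A direct computation shows that $r_{m,\beta}>r_1$ if and only if $\beta<2k/(k+3)$. So $V+B\ge d^{-r_{m,\beta}}$ for every $\kappa$, and $V+B\le 2d^{-r_{m,\beta}}$ for $\kappa=\kappa(r_{m,\beta})$. Finally, $\beta-1+r_{m,\beta}$ increases with $\beta$ and vanishes at $\beta=1-r_m$. Therefore \eqref{wide} holds for this $\kappa$ and large $d$.
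\end{proof}

\begin{example}
For $k=20$ one has $r_1\approx0.13$, $r_2\approx0.21$, $r_3\approx0.26$ and $r_\infty\approx0.53$. For fixed $m$ and $k\to\infty$ one has $r_m\sim3m/k$, as if the dimension were divided by $m$. For $m=k$ one has $r_m\ge3/7$ in every dimension. When $k\ge4$, part (iii) includes widths $n=d^\beta$ with $\beta>1$.

By Theorem \ref{th:edg}, the Edgeworth predictor needs order at least $d^{3k/(k^2+12k+18)}$, up to logarithms, merely to match $\hat f_2$. To reach the exponent $r_\infty$ it needs order at least $d^{k/(2k+3)}$, up to logarithms, whereas order $\log d$ suffices for the tilted predictor.
\end{example}

\begin{remark}
No predictor has an exponent larger than $r_\infty$. For the Euclidean ball this is shown in \cite{PN}. On the sphere it follows from Assouad's lemma, applied to the functions $M^{-1}\sum_j\pm f_j$ of Lemma \ref{lem:bumps} with $h=cd^{-1/(2k+3)}$.
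\end{remark}

\begin{remark}
If the likelihood has variance $T$, the saddlepoint equation becomes $T\alpha+\nabla\Lambda_m(\alpha)=Y$. This amounts to replacing $(n,\kappa)$ by $(nT,\kappa/T)$. Since the proofs never use that $n$ is an integer, the exponent $r_m$ can then be reached at arbitrarily large widths.
\end{remark}

\begin{remark}
Theorems \ref{th:curve} and \ref{th:exp} treat one hidden layer, and the exponents of deeper networks remain open. They describe the test error of $\hat f_m$, and we do not claim that $\hat f_m$ stays close to the exact posterior mean as $d$ grows. The bound \eqref{lower} concerns this predictor and not every procedure that has access to the same cumulants.
\end{remark}

\appendix

\section{Proof of Theorem \ref{th:curve}}\label{app:curve}

We need three facts about the operator $S$. The first is proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:caps}
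Let $0<\delta\le1$.
\begin{enumerate}
\item[(i)] For every $f\in\F$ there is a function $a$ with $\|a\|_1\le1$, $\|a\|_\infty\le C\delta^{-k}$ and $\|Sa-f\|^2\le C\delta^3$.
\item[(ii)] There are random functions $\lo,\hi$ on $\Sp$ such that, for all bounded $a$,
\[
\langle\xi,Sa\rangle_d=\langle\lo,Sa\rangle+\langle\hi,a\rangle .
\]
They satisfy $\E\|\lo\|^2\le C\delta^{-k}/d$, and $\E\int(\hi)^{2j}\le(Cj\delta^3/d)^j$ for integers $1\le j\le d\delta$.
\end{enumerate}
\end{lemma}

The second comes from \cite[Theorem 1]{SST}, applied to the loss $t^2$. Let a class of functions be bounded by $1$, with Rademacher complexity at most $\mathcal R$ on every set of $d$ points. That theorem implies that, with probability at least $1-1/d$, every $v$ in the class satisfies $\|v\|^2\le2\|v\|_d^2+C(\mathcal R^2\log^3d+d^{-1}\log d)$. For $\F$, the contraction principle allows $\mathcal R=2/\sqrt d$. By homogeneity, with probability at least $1-1/d$,
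\begin{equation}\label{RE}
\|Sa\|\le\sqrt2\,\|Sa\|_d+C\sqrt{\frac{\log^3d}{d}}\;\|a\|_1\qquad\text{for all bounded }a.
\end{equation}

The third is spectral. The operator $S$ multiplies the spherical harmonics of degree $\ell$ by a number $s_\ell$, and by \cite[Appendix D.2]{Bach}
\begin{equation}\label{eig}
c(1+\ell)^{-(k+3)/2}\le|s_\ell|\le C(1+\ell)^{-(k+3)/2}\qquad\text{for even }\ell.
\end{equation}
For $N\ge1$, let $\mathcal E_N$ be the span of the harmonics of even degree at most $2N$. Its dimension $D_N$ lies between $cN^k$ and $CN^k$, and its reproducing kernel $R_N$ satisfies $R_N(x,x)=D_N$. By \eqref{eig}, $S$ is invertible on $\mathcal E_N$ and
\begin{equation}\label{inv}
\|S^{-1}v\|\le CN^{(k+3)/2}\|v\|,\qquad v\in\mathcal E_N.
\end{equation}

\subsection{A family of convex problems}
For $b\in\mathcal B:=[3/4,5/4]^m$ define
\[
\Psi_b(t):=\mu\sum_{j=1}^mb_jc_j\Big(\frac{\lambda t^2}{\mu}\Big)^j,\qquad
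\Phi_b(s):=\sup_{t\in\R}\big(st-\Psi_b(t)\big).
\]
Both functions are even, convex and zero at the origin, and $\Psi_b(t)/t^2$ is nondecreasing in $|t|$. Note that $d\int\Psi_b(g_\alpha)=n\sum_jb_ju_j(\alpha)$. Let $\alpha_b$ minimize the strongly convex function
\[
\alpha\longmapsto\tfrac12|\alpha|^2-\alpha\cdot Y+d\int\Psi_b(g_\alpha).
\]
The map $b\mapsto\alpha_b$ is continuous. Put
\[
a_b:=\Psi_b'(g_{\alpha_b}),\qquad \Pi_b:=\int\Phi_b(a_b).
\]
The first order condition reads $\alpha_b=Y-Sa_b(\X)$. Comparing with \eqref{Pm} and \eqref{saddle}, we see that $\alpha\in\mathcal C$ solves \eqref{saddle} if and only if $\alpha=\alpha_b$ for $b=\nabla P(u(\alpha))$. In that case $\hat f_m=Sa_b$, since $\hat f_m(x)$ is the derivative of $\Lambda_m$ with respect to the coefficient of an additional input $x$.

Write $g=g_{\alpha_b}$. For bounded $a$ we have $\Phi_b(a)\ge\Phi_b(a_b)+g\,(a-a_b)$ and $\langle g,a-a_b\rangle=\langle\alpha_b,S(a-a_b)\rangle_d$. Together with the convexity of the square, this gives
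\begin{equation}\label{primal}
\tfrac12\|Y-Sa_b\|_d^2+\Pi_b\le\tfrac12\|Y-Sa\|_d^2+\int\Phi_b(a).
\end{equation}
Moreover $\Phi_b(a_b)=g\Psi_b'(g)-\Psi_b(g)$ lies between $\Psi_b(g)$ and $(2m-1)\Psi_b(g)$. Therefore
\begin{equation}\label{PiU}
\tfrac34\,\mu U(\alpha_b)\le\Pi_b\le3m\,\mu U(\alpha_b).
\end{equation}

Set $\eps^2:=V+B$ and $h:=B^{1/3}\le1$. The numbers $\mu(\lambda h^6/\mu)^j$, $1\le j\le m$, form a geometric progression. By the definition of $B$, the larger of the first and the last equals $h^{3-k}$. Hence
\begin{equation}\label{Psih}
\tfrac34\,h^{3-k}\le\Psi_b(h^3)\le\tfrac54(c_1+\dots+c_m)\,h^{3-k}.
\end{equation}

\subsection{Proof of the upper bound \eqref{upper}}\label{sub:upper}
The constants in this subsection depend neither on $m$ nor on $C_0$, provided $C_0$ is large. Condition \eqref{wide} reads $\mu\ge C_0m\eps^2$.

Let $a^*$ be given by Lemma \ref{lem:caps}(i) with $\delta=h$, so that $\|a^*\|_\infty\le s:=Ch^{-k}$. By \eqref{Psih}, $\Psi_b(t)\ge\frac34h^{-3-k}t^2$ for $t\ge h^3$. Thus $\Phi_b(s)\le\max(sh^3,s^2h^{3+k}/3)$, and by convexity
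\begin{equation}\label{astar}
\int\Phi_b(a^*)\le\|a^*\|_1\,\frac{\Phi_b(s)}{s}\le CB.
\end{equation}

Next apply Lemma \ref{lem:caps}(ii) with $\delta=\lambda^{-1/(k+3)}$. Then $d\delta\ge d^{3/4}\ge m$ and $\delta^{-k}/d=\lambda\delta^3/d=V$. Since $jV/\mu\le1/C_0$ for $j\le m$,
\[
\E\sup_{b\in\mathcal B}\int\Psi_b(2\hi)\le\frac54\,\mu\sum_{j=1}^mc_j\Big(\frac{CjV}{\mu}\Big)^j\le CV\sum_{j\ge1}jc_j2^{1-j}\le CV.
\]
By Markov's inequality there is an event $\Omega$, of probability at least $1-\eta$, on which \eqref{RE} holds and
\[
\|Sa^*-f\|_d^2+\|\lo\|^2+\sup_{b\in\mathcal B}\int\Psi_b(2\hi)\le C\eps^2.
\]

We work on $\Omega$, take any $b\in\mathcal B$, and put $v=S(a_b-a^*)$. Inequality \eqref{primal} with $a=a^*$ becomes
\[
\tfrac12\|Sa_b-f\|_d^2+\Pi_b\le\tfrac12\|Sa^*-f\|_d^2+\int\Phi_b(a^*)+\langle\lo,v\rangle+\langle\hi,a_b-a^*\rangle.
\]
By Young's inequality, the last term is at most $\frac12\Pi_b+\frac12\int\Phi_b(a^*)+\int\Psi_b(2\hi)$. Using \eqref{astar} and $\|v\|_d^2\le2\|Sa_b-f\|_d^2+C\eps^2$, we obtain
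\begin{equation}\label{basic}
\|v\|_d^2+\Pi_b\le C\eps^2+C\eps\|v\|.
\end{equation}

To bound $\|v\|$, use Young's inequality in the form $t\|a\|_1\le\int\Phi_b(a)+\Psi_b(t)$, with $t=\eps/\sqrt\lambda$. Since $\eps^2/\mu\le1/2$, we have $\Psi_b(t)\le C\eps^2$, and so
\[
\|a_b-a^*\|_1\le C\sqrt\lambda\,(\Pi_b+\eps^2)/\eps.
\]
As $\lambda/d=\kappa\le(\log d)^{-4}$, inequality \eqref{RE} yields
\[
\eps\|v\|\le\sqrt2\,\eps\|v\|_d+\frac{C}{\sqrt{\log d}}\,(\Pi_b+\eps^2).
\]
Insert this in \eqref{basic}. For large $d$ we get $\|v\|_d^2+\Pi_b\le C\eps^2$, and then $\|v\|\le C\eps$. Thus, on $\Omega$,
\begin{equation}\label{unif}
\|Sa_b-f\|^2+\Pi_b\le C\eps^2\qquad\text{for all }b\in\mathcal B.
\end{equation}

By \eqref{PiU} and \eqref{unif}, $U(\alpha_b)\le C/C_0\le1/5$ for all $b\in\mathcal B$, if $C_0$ is large. Lemma \ref{lem:convex} then shows that the continuous map $b\mapsto\nabla P(u(\alpha_b))$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $b$. For this $b$, the vector $\alpha_b\in\mathcal C$ solves \eqref{saddle} and $\hat f_m=Sa_b$. The bound \eqref{upper} follows from \eqref{unif}. \qed

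\subsection{Proof of the lower bound \eqref{lower}}
Constants may now depend on $m$. Suppose that the predictor exists, so that $\hat f_m=Sa_b$ for some random $b\in\mathcal B$ with $U=U(\alpha_b)\le1/5$. Let $p=2m/(2m-1)$ and $G=\sqrt{\lambda/\mu}\,g_{\alpha_b}$. Then
\[
a_b=\sqrt{\lambda\mu}\,\sum_{j=1}^m2jb_jc_jG^{2j-1}.
\]
Since $(2j-1)p\le2j$ and $\int G^{2j}\le U\le1$, we have $\|G^{2j-1}\|_p\le U^{1-1/(2j)}\le\sqrt U$. With \eqref{PiU}, this gives
\begin{equation}\label{Lp}
\|a_b\|_p^2\le C\lambda\mu U\le C\lambda\min(\Pi_b,\mu).
\end{equation}
We distinguish three cases, according to the largest of $V$, $B$ and $B_*$.

\medskip\noindent\emph{Case 1: $V$ is the largest.} Take $f=0$, so that $Y=\xi$. Let $N=\lceil\lambda^{1/(k+3)}\rceil$ and
\[
v:=\frac1d\sum_l\xi_lR_N(x^{(l)},\cdot)\in\mathcal E_N.
\]
Then $\langle\xi,v\rangle_d=\|v\|^2$. Given $\X$, this is a nonnegative Gaussian quadratic form with mean $D_N/d$, which is of order $V$. A form $Q$ of this type with mean one satisfies $\E e^{-Q/(2t)}\le\sqrt t$, and hence $\PP(Q\le t)\le\sqrt{et}$. Also, since $D_N\le Cd$,
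\[
\E\|v\|_d^2=\frac{D_N^2+(d-1)D_N}{d^2}\le CV.
\]
So, with probability at least $1-\eta/2$, we have $cV\le\|v\|^2\le CV$ and $\|v\|_d^2\le CV$.

Since $\Psi_b(t)\ge\frac34\lambda t^2$, we have $\Phi_b(s)\le s^2/(3\lambda)$. By \eqref{inv}, $\int\Phi_b(tS^{-1}v)\le Ct^2V$. Apply \eqref{primal} with $a=tS^{-1}v$, where $t$ is a small constant. This gives
\begin{equation}\label{gain}
\langle\xi,\hat f_m\rangle_d-\Pi_b\ge t\|v\|^2-Ct^2V\ge c'V.
\end{equation}

Now use Lemma \ref{lem:caps}(ii) with $\delta=\tau\lambda^{-1/(k+3)}$, where $\tau\in(0,1)$ is a constant to be chosen. For large $d$, with probability at least $1-\eta/2$,
\[
\|\lo\|^2\le C\tau^{-k}V,\qquad\lambda\|\hi\|_{2m}^2\le C\tau^3V,
\]
with $C$ independent of $\tau$. H\"older's inequality and \eqref{Lp} give
\[
\langle\hi,a_b\rangle\le C\sqrt{\Pi_b\,\tau^3V}\le\Pi_b+C\tau^3V.
\]
Hence \eqref{gain} implies $c'V\le C\tau^{-k/2}\sqrt V\,\|\hat f_m\|+C\tau^3V$. Choosing $\tau$ small, we conclude that $\|\hat f_m\|^2\ge cV$.

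\medskip
In the other two cases take $f=\sigma_w$ for a fixed $w\in\Sp$. For $N\ge1$ let $\chi=R_N(w,\cdot)/D_N$. Then $\chi(w)=1$, $|\chi|\le1$ and $\|\chi\|^2=1/D_N$. By \eqref{inv}, $\|S^{-1}\chi\|\le CN^{3/2}$. By the symmetry of $S$,
\[
\langle S^{-1}\chi,f-\hat f_m\rangle=1-\langle\chi,a_b\rangle.
\]
Consequently,
\begin{equation}\label{test}
\langle\chi,a_b\rangle\le\tfrac12\quad\Longrightarrow\quad\|\hat f_m-f\|^2\ge cN^{-3}.
\end{equation}

\noindent\emph{Case 2: $B$ is the largest.} If \eqref{wide} holds, then $\Pi_b\le C\eps^2$ on $\Omega$, by \eqref{unif}. If it fails, then $\Pi_b\le C\mu\le C\eps^2$, by \eqref{PiU}. In either situation $\Pi_b\le C'h^3$ outside an event of probability at most $\eta$. Put $t=4C'h^3$. Since $\Psi_b(t\chi)\le\chi^2\Psi_b(t)$, Young's inequality and \eqref{Psih} give
\[
\langle\chi,a_b\rangle\le\frac{\Pi_b}t+\frac{\Psi_b(t)}{tD_N}\le\frac14+\frac{C}{(Nh)^k}.
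\]
For $N=\lceil C/h\rceil$ with $C$ large, \eqref{test} yields $\|\hat f_m-f\|^2\ge cB$.

\medskip\noindent\emph{Case 3: $B_*>\max(V,B)$.} By Remark \ref{rem:B}, $\mu<B_*$. Then \eqref{Lp} gives $\|a_b\|_p^2\le C\lambda B_*=CB_*^{-k/(3m)}$. Since $\|\chi\|_{2m}\le D_N^{-1/(2m)}$,
\[
\langle\chi,a_b\rangle\le C\big(NB_*^{1/3}\big)^{-k/(2m)}.
\]
For $N=\lceil CB_*^{-1/3}\rceil$ with $C$ large, \eqref{test} yields $\|\hat f_m-f\|^2\ge cB_*$. \qed

\section{Proof of Theorem \ref{th:edg}}\label{app:edg}

We integrate by parts against a prior, as in the van Trees inequality \cite{GL}. The prior is a product of $M$ Cauchy laws, whose Fisher information is of order $M$. The next lemma shows that, for rational vector fields, $M$ can be replaced by the degree.

\begin{lemma}\label{lem:cauchy}
Let $T\in\R^M$ have independent standard Cauchy coordinates, and let $s$ be uniform on $[1/2,1]$ and independent of $T$. Let $Q$ be a nonzero real polynomial of degree at most $D$, and let $F$ be a polynomial map $\R^M\to\R^M$ divided by $Q$. If $|F|\le1$ wherever $Q\ne0$, then $(\dv F)(sT)$ is integrable and
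\[
\big|\E(\dv F)(sT)\big|\le6\sqrt D.
\]
\end{lemma}

\begin{lemma}\label{lem:bumps}
There is $h_0=h_0(k)>0$ with the following property. For $0<h\le h_0$ there are $f_1,\dots,f_M\in\F$, with $M\ge4$ and $ch^{-k}\le M\le Ch^{-k}$, such that
\[
ch^3|\theta|^2\le\Big\|\sum_j\theta_jf_j\Big\|^2\le Ch^3|\theta|^2,\qquad\theta\in\R^M.
\]
\end{lemma}

\subsection{The Edgeworth predictor is a rational function}
The $j$-th derivative of $\phi_{\Sigma_t}(Y)$ at $t=0$ equals $\phi_{\Sigma_0}(Y)$ times a polynomial of degree at most $2j$ in $Y$. The coefficients are polynomials in the entries of $A-K$, whose moments are bounded on the sphere. Dividing by $\phi_{\Sigma_0}(Y)$ in Definition \ref{def:edg}, we find that for each $\X$
\[
\hat f^{\,\mathrm E}_m=\frac{\mathsf N(Y)}{q(Y)}.
\]
Here $\mathsf N$ is a polynomial of degree at most $4m-1$ with coefficients in $L^2(\rho)$, and $q$ is a real polynomial of degree at most $4m-2$. Since $\int_{\R^d}q\,\phi_{\Sigma_0}\,dy=1$, the polynomial $q$ is not zero.

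\subsection{The Bayesian lower bound}
Let $h=h_0(m\log^2d/d)^{1/(k+3)}$, take $f_1,\dots,f_M$ from Lemma \ref{lem:bumps}, and write $f_\theta=\sum_j\theta_jf_j$. Let $f_{\hat\theta}$ be the orthogonal projection of $\hat f^{\,\mathrm E}_m$ on their span. Then
\begin{equation}\label{proj}
\|\hat f^{\,\mathrm E}_m-f_\theta\|^2\ge ch^3|\hat\theta-\theta|^2.
\end{equation}

Draw $\theta=sT/(C_2M\log M)$ independently of $(\X,\xi)$, with $s,T$ as in Lemma \ref{lem:cauchy}. We have $\PP(\max_j|T_j|>8M)\le1/8$ and $\E\min(|T_1|,8M)\le C\log M$. Hence, for a large absolute constant $C_2$,
\begin{equation}\label{inball}
\PP\Big(\sum_j|\theta_j|>1\Big)\le\frac14.
\end{equation}
The labels are $Y=H\theta+\xi$, where $H_{lj}=f_j(x^{(l)})$ and $\E\|H\|_{HS}^2\le CdMh^3$.

For $R>0$ let $\Upsilon(v)=Rv/(R^2+|v|^2)$, $v\in\R^M$. Then $|\Upsilon|\le1/2$ and
\[
\dv\Upsilon(v)\ge\frac{(M-2)R}{R^2+|v|^2}\ge\frac{M}{4R}\,\mathbf 1_{\{|v|\le R\}}.
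\]
Put $F(\theta,\xi):=\Upsilon(\hat\theta(H\theta+\xi)-\theta)$. The vector $L=q(Y)(\hat\theta-\theta)$ is a polynomial of degree less than $4m$ in $(\theta,\xi)$, and
\[
F=\frac{R\,q(Y)\,L}{R^2q(Y)^2+|L|^2}.
\]
For almost every $(\X,\xi)$ we have $q(\xi)\ne0$. The denominator is then a nonzero polynomial in $\theta$ of degree at most $8m$. Wherever $q(Y)\neq0$, the chain rule gives
\[
(\dv\Upsilon)(\hat\theta-\theta)=\sum_{l,j}H_{lj}\,\partial_{\xi_l}F_j-\dv_\theta F.
\]
On almost every line parallel to a coordinate axis, $F_j$ is a bounded rational function of degree at most $8m$, so its total variation is at most $Cm$. All terms above are therefore integrable, and Gaussian integration by parts applies. The first term on the right has expectation
\[
\E\big[(H^\top\xi)\cdot F\big]\le C\sqrt{dMh^3}.
\]
By Lemma \ref{lem:cauchy}, applied conditionally on $(\X,\xi)$, we have $|\E\dv_\theta F|\le C\sqrt m\,M\log M$. Altogether,
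\[
\PP\big(|\hat\theta-\theta|\le R\big)\le CR\Big(\sqrt{dh^3/M}+\sqrt m\,\log M\Big)\le CR\sqrt m\,\log d,
\]
where the last step uses the choice of $h$.

Choose $R=c/(\sqrt m\log d)$ so that this probability is at most $1/4$. By \eqref{inball}, with probability at least $1/2$ we have both $\sum_j|\theta_j|\le1$ and $|\hat\theta-\theta|>R$. Hence there is a deterministic $\theta$ with $f_\theta\in\F$ for which $|\hat\theta-\theta|>R$ with probability at least $1/2$. By \eqref{proj}, the test error is then at least $ch^3/(m\log^2d)$, which is the claimed bound. \qed

\section{Proof of technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:convex}}
Write $\mathsf u(s)=\sum_{j\le m}u_js^j$. Then
\[
\partial_jP=\big[s^j(1+\mathsf u(s))^{-1}\big]_m,\qquad \partial_i\partial_jP=-\big[s^{i+j}(1+\mathsf u(s))^{-2}\big]_m.
\]
The coefficients of $\mathsf u$ are nonnegative and add up to $U\le1/5$. Expanding in powers of $\mathsf u$ gives
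\[
|\partial_jP-1|\le\frac U{1-U}\le\frac14,\qquad|\partial_i\partial_jP|\le\frac1{(1-U)^2}\le\frac{25}{16}.
\]
Let primes denote derivatives along a line in $\R^d$. Since $g_\alpha$ is linear in $\alpha$, we have $u_j''\ge0$, and the Cauchy--Schwarz inequality gives $(u_j')^2\le\frac{2j}{2j-1}u_ju_j''\le2u_ju_j''$. Thus $(\sum_j|u_j'|)^2\le2UU''$. On $\mathcal C$ it follows that
\[
\frac{\Lambda_m''}n\ge\frac34\,U''-\frac{25}{16}\cdot\frac25\,U''=\frac{U''}8\ge0.\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:caps}}
Let $J(x,\cdot)$ be the uniform probability density, with respect to $\rho$, on the cap $\{y\in\Sp:|y-x|\le\delta\}$. Then $J\le C\delta^{-k}$. Define
\[
e(w,x):=\sigma_w(x)-\int J(x,y)\sigma_w(y)\,\rho(dy).
\]
This depends only on $w\cdot x$, so it is symmetric in $(w,x)$. Since $\sigma_w$ is $1$-Lipschitz, $|e|\le\delta$. If $|w\cdot x|>\delta$, then $\sigma_w$ is linear on the cap. The barycentre of the cap is $tx$ with $1-\delta^2/2\le t\le1$, so in this case $|e|\le\delta^2$. Therefore
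\begin{equation}\label{band}
e(w,x)^2\le\delta^2\big(\mathbf 1_{\{|w\cdot x|\le\delta\}}+\delta^2\big),\qquad\rho\{x:|w\cdot x|\le\delta\}\le C\delta.
\end{equation}

For (i), let $f=\int\sigma_y\,\nu(dy)$ and take $a=\int J(y,\cdot)\,\nu(dy)$. The bounds on $\|a\|_1$ and $\|a\|_\infty$ are immediate. Also $f-Sa=\int e(\cdot,y)\,\nu(dy)$, whose norm is at most $C\delta^{3/2}$ by \eqref{band}.

For (ii), take
\[
\lo:=\frac1d\sum_l\xi_lJ(x^{(l)},\cdot),\qquad\hi:=\frac1d\sum_l\xi_l\,e(\cdot,x^{(l)}).
\]
The identity follows from Fubini's theorem, and $\E\|\lo\|^2=d^{-1}\|J(x,\cdot)\|^2\le C\delta^{-k}/d$. Given $\X$, the variable $\hi(w)$ is a centred Gaussian. By \eqref{band}, its variance is at most $\delta^2d^{-2}(N_w+d\delta^2)$, where $N_w$ is binomial with mean at most $Cd\delta$. A binomial variable satisfies $\E N_w^j\le(\E N_w+j)^j$. For $j\le d\delta$ we conclude that
\[
\E\,\hi(w)^{2j}\le(2j-1)!!\,(C\delta^3/d)^j\le(Cj\delta^3/d)^j.\qquad\qed
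\]

\subsection{Proof of Lemma \ref{lem:cauchy}}
On almost every line parallel to an axis, the components of $F$ are bounded rational functions of degree at most $D$. They have uniformly bounded variation, which gives the integrability.

\medskip\noindent\emph{One variable.} Let $M=1$ and fix $s>0$. Sums over $\omega$ run over the complex roots of $Q$, with multiplicity. The law of $sT$ is the harmonic measure of the upper half-plane seen from $is$. Hence $\E\log|sT-\omega|=\frac12\log\big((\Re\omega)^2+(s+|\Im\omega|)^2\big)$, and
\[
\Theta:=\frac{d}{ds}\,\E\log|Q(sT)|=\sum_\omega\frac{s+|\Im\omega|}{(\Re\omega)^2+(s+|\Im\omega|)^2}\ge0.
\]
Introduce the Blaschke products
\[
\mathsf z(t)=\frac{t-is}{t+is},\qquad\mathsf b(t)=\prod_{\Im\omega>0}\frac{t-\omega}{t-\bar\omega}.
\]
In the next expectations all functions are evaluated at $sT$. Integration by parts gives $s\,\E F'=-\E[F\,\Im\mathsf z]$. The function $F\mathsf b\mathsf z$ is bounded and holomorphic in the upper half-plane and vanishes at $is$. So $\E[F\mathsf b\mathsf z]=0$, and likewise $\E\mathsf b=\mathsf b(is)$. Since $|\mathsf z|=|\mathsf b|=1$ on $\R$,
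\[
s^2|\E F'|^2\le\Big|\E\big[F\mathsf z\,\big(1-\overline{\mathsf b(is)}\,\mathsf b\big)\big]\Big|^2\le\big(1-|\mathsf b(is)|^2\big)\,\E F^2.
\]
The non-real roots come in conjugate pairs, and therefore
\[
1-|\mathsf b(is)|^2\le\sum_{\Im\omega>0}\frac{4s\,\Im\omega}{(\Re\omega)^2+(s+\Im\omega)^2}\le2s\Theta.
\]
For $s\ge1/2$ we obtain
\begin{equation}\label{oned}
|\E F'|^2\le4\,\Theta\,\E F^2.
\end{equation}

\noindent\emph{Several variables.} For fixed $s>0$ let $\varphi(s):=\E\log|Q(sT)|$. This is finite, by induction on $M$ and the formula for $\E\log|sT-\omega|$. The derivative in $s$ of the Cauchy density of scale $s$ is at most $1/s$ times that density in absolute value. We may thus differentiate the product density under the integral. This gives $\varphi'(s)=\sum_j\E\Theta_j\ge0$, where $\Theta_j$ is the quantity $\Theta$ for the $j$-th variable, the other variables being frozen. Apply \eqref{oned} to each $F_j$ in its $j$-th variable, and then the Cauchy--Schwarz inequality. For fixed $s\in[1/2,1]$,
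\begin{equation}\label{multi}
\big|\E(\dv F)(sT)\big|^2\le4\Big(\sum_j\E\Theta_j\Big)\,\E|F(sT)|^2\le4\varphi'(s).
\end{equation}

It remains to bound the growth of $\varphi$ independently of $M$. For almost every $T$, the map $s\mapsto Q(sT)$ is a nonzero polynomial with at most $D$ roots. For each root $\omega$,
\[
\int_0^1\log\frac{|1-\omega|}{|s-\omega|}\,ds\le\int_0^1\log\Big(1+\frac1{|s-\omega|}\Big)ds\le2\int_0^{1/2}\log\Big(1+\frac1t\Big)dt<2.
\]
Summing over the roots and taking expectations gives $\int_0^1(\varphi(1)-\varphi(s))\,ds\le2D$. Since $\varphi$ is nondecreasing, $\varphi(1)-\varphi(1/2)\le4D$. The average of the right-hand side of \eqref{multi} over $s\in[1/2,1]$ is therefore at most $32D$, and Jensen's inequality finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:bumps}}
Choose points $w_1,\dots,w_M$, with $M$ of order $h^{-k}$, such that the $2M$ geodesic balls of radius $h$ centred at $\pm w_j$ are disjoint. Fix a nonzero smooth function $\psi$ supported in $[1/2,1]$, and define the even functions
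\[
\psi_j(w):=\psi\big(\operatorname{dist}(w,w_j)/h\big)+\psi\big(\operatorname{dist}(w,-w_j)/h\big).
\]
Let $\mathcal L=-h^2\Delta_{\Sp}$ and $i_0=k+3$. In normal coordinates rescaled by $h$, the coefficients of $\mathcal L$ converge smoothly to those of the Euclidean operator $-\Delta$ as $h\to0$. No power of $\Delta$ annihilates a nonzero function with compact support. For small $h$ we therefore have
\[
\|\mathcal L^i\psi_j\|_\infty\le C\quad(0\le i\le i_0+1),\qquad\|\mathcal L^{i_0}\psi_j\|^2\ge ch^k.
\]
Put $f_j:=c_0h^{-k}S\mathcal L^{i_0}\psi_j$. For a small constant $c_0$ we have $\|c_0h^{-k}\mathcal L^{i_0}\psi_j\|_1\le1$, so $f_j\in\F$.

For $\theta\neq0$ and $t\ge0$ let
\[
\mathsf m(t):=h^{-k}|\theta|^{-2}\Big\|\mathcal L^t\sum_j\theta_j\psi_j\Big\|^2.
\]
The supports of the $\psi_j$ are disjoint, so $\mathsf m(0)\le C$, $\mathsf m(i_0+1)\le C$ and $\mathsf m(i_0)\ge c$. By the spectral theorem, $\mathsf m$ is log-convex. Let $t_0=i_0-(k+3)/4\in(0,i_0)$. Interpolating $t_0$ between $0$ and $i_0+1$ gives $\mathsf m(t_0)\le C$. Interpolating $i_0$ between $t_0$ and $i_0+1$ gives $\mathsf m(t_0)\ge c$.

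On the harmonics of degree $\ell$, the operator $\mathcal L$ equals $h^2\ell(\ell+k-1)$. By \eqref{eig}, the quantity $\|\sum_j\theta_jf_j\|^2$ is thus comparable to $h^{-2k}\cdot h^{k+3}\cdot h^k|\theta|^2\,\mathsf m(t_0)$, that is, to $h^3|\theta|^2$. \qed

\end{document}
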